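# A Sharp Bound for Splitting a Euclidean Minimum Spanning Tree in Two, and Its Extension to k Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much is gained, in the worst case, when a point set is served by $k$ spanning trees instead of one? We show that for every $k\ge2$, every finite set $S$ in a Euclidean space of any dimension can be partitioned into $k$ subsets whose minimum spanning trees each weigh at most $\frac{\kappa}{k+1}|MST(S)|$, where $\kappa=(21+2\sqrt3)/13=1.8818\ldots$. For $k=2$ this is best possible, already in the plane. Thus the exact worst-case fraction for two trees is $(21+2\sqrt3)/39=0.6272\ldots$. For $n$ points in the plane the partition is found in $O(kn\log n)$ time.

## 1 Introduction

Before buying a second cutting robot, a manufacturer may want to know how much time it is certain to save, whatever the job. Andersson, Gudmundsson, Levcopoulos and Narasimhan [1] modelled the sharing of such a job by the *Balanced Partition Minimum Spanning Tree problem* ($k$-BPMST). Let $M(S)$ be a minimum spanning tree of $S$, and let $|M(S)|$ be its weight. The problem asks for a partition $S_1,\dots,S_k$ of $S$ that minimizes $\max_i|M(S_i)|$. We call the optimal value $opt_k(S)$. Empty parts are allowed. If $S$ has at least $k$ points, they can be filled with leaves of the other trees at no cost.

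The approximation algorithms of [1] rest on two lemmas, which give $opt_2(S)\le\frac23|M(S)|$ and $opt_k(S)\le\frac2k|M(S)|$. We ask what the true constant is.

**Problem 1.** What is the least $c$ such that $opt_2(S)\le c\,|M(S)|$ for every finite Euclidean point set $S$? More generally, what is the least $\kappa$ such that $opt_k(S)\le\frac{\kappa}{k+1}|M(S)|$ for all such $S$ and all $k\ge2$?

In general metric spaces no $\kappa<2$ works for any $k$, as a star with $k+1$ unit edges shows. The closest earlier work is by Karakawa, Morsy and Nagamochi [2], who showed that Euclidean geometry allows one to break the factor 2. They cover $S$ by $k$ trees of weight at most $\frac\alpha k|M(S)|$, with $\alpha=(13+\sqrt{109})/12\approx1.953$ in the plane and $\alpha=2\sqrt3-3/2\approx1.964$ in higher dimensions. For planar tours, Berendsohn, Kim and Kozma [3] found the exact fraction for two salespersons, $1/2+1/\pi$. To our knowledge, the exact fraction for trees was not known for any $k\ge2$.

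We show that in every dimension $d\ge2$ the answers to Problem 1 are
$$\kappa=\frac{21+2\sqrt3}{13}=1.88185\ldots\qquad\text{and}\qquad c=\frac\kappa3 .$$
This improves both bounds of [2]. The constant is smaller, the denominator is $k+1$, and the trees are vertex-disjoint.

Section 2 gives the lower bound, which is for $k=2$. Section 3 gives the upper bound for all $k\ge2$. As a consequence, for fixed $k$ the approximation factors $4/3+\varepsilon$ ($k=2$) and $2+\varepsilon$ ($k\ge3$) of [1] drop to $\frac{\kappa k}{k+1}+\varepsilon$. Running times refer to the real-RAM model.

## 2 A lower bound

Let $\xi_1,\xi_2,\xi_3$ be unit vectors in the plane with sum zero, and let
$$S_N=\{(j/N)\xi_i : 0\le j\le N,\ 1\le i\le3\}.$$
The smallest distance in $S_N$ is $1/N$, and $|M(S_N)|=3$.

**Lemma 1.** *If $S_N=X\cup Y$, then $\max\{|M(X)|,|M(Y)|\}\ge\kappa-2/N$.*

*Proof.* A tree containing points $t_1\xi_1,t_2\xi_2,t_3\xi_3$ weighs at least $t_1+t_2+t_3$. Indeed, if the paths between these points meet at $z$, then the weight is at least
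$$\sum_i|t_i\xi_i-z|\ge\sum_i\langle t_i\xi_i-z,\xi_i\rangle=\sum_i t_i .$$

By symmetry assume $\xi_1,\xi_2\in X$. If also $\xi_3\in X$, then $|M(X)|\ge3$. So assume $\xi_3\in Y$.

For $i=1,2$, let $s_i$ be the least positive multiple of $1/N$ such that the whole run of points from $s_i\xi_i$ to $\xi_i$ lies in $X$. By Kruskal's algorithm, some minimum spanning tree of $X$ contains all edges of length $1/N$ along the two runs. It also contains a path between the runs that uses none of these edges. Hence
$$|M(X)|\ge2-s_1-s_2+\sqrt{s_1^2+s_1s_2+s_2^2}.$$
If $s_1$ or $s_2$ equals $1/N$, this is at least $2-1/N$. Otherwise $Y$ contains $(s_i-1/N)\xi_i$ for $i=1,2$. With $s=s_1+s_2$ we then get
$$|M(X)|\ge2-\Big(1-\frac{\sqrt3}2\Big)s,\qquad |M(Y)|\ge1+s-\frac2N. \tag{1}$$
The first bound is at least $\kappa$ when $s\le\kappa-1$. The second is at least $\kappa-2/N$ when $s\ge\kappa-1$. □

The two-part lemma of [1] also requires $|M(X)|+|M(Y)|\le|M(S)|$. Under that requirement, (1) forces $s=O(1/N)$, and $2/3$ cannot be improved. Better balance must be paid for with extra total length.

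## 3 A κ/(k+1) partition algorithm

The main idea is to cut two outer pieces off the tree and join them directly. The inner portions that they leave behind go to the other parts. Two things need care: branching makes the weights of the available pieces jump, and a vertex of high degree can serve only one part.

We scale the input so that $|M(S)|=k+1$, and look for parts of weight at most $\kappa$. We use the constants
$$\lambda=2-\kappa=0.1181\ldots,\qquad \nu=\frac{3-\kappa}2=0.5590\ldots,\qquad D=\kappa-2\nu=0.7637\ldots.$$
They satisfy
$$3-3\nu=\sqrt3\,D. \tag{2}$$

We need one classical fact, the Steiner ratio for three points. It extends from the plane to $\mathbb R^d$ by projecting $v$ onto a plane containing the triangle.

**Lemma 2 (Gilbert and Pollak [4]).** *For any points $v,p_1,p_2,p_3$, the two shortest sides of the triangle $p_1p_2p_3$ have total length at most $\frac2{\sqrt3}\sum_i|vp_i|$.*

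### 3.1 Branches and pieces

If a tree spans $X$ together with auxiliary vertices of degree at most two, then its weight is at least $|M(X)|$, by the triangle inequality. We use this without comment.

Let $T=M(S)$, with its edges viewed as segments. We root $T$ at a vertex, or at an interior point of an edge, which then becomes an auxiliary vertex of degree two. Let $T_p$ be the subtree below a vertex $p$. A *branch at $p$* consists of an edge from $p$ to a child $y$, together with $T_y$. Its *points* are the vertices of $T_y$, so $p$ is not one of them. Branches $A,B,C$ have weights $a,b,c$. We write
$$f(p)=|T_p|,\qquad h(p)=\text{weight of a heaviest branch at }p,\qquad g(p)=f(p)-h(p).$$

A *centre* is a root at which every branch weighs at most $|T|/2$. One always exists. If no point of an edge bisects the weight, direct each edge towards the side weighing more than $|T|/2$, and take a sink.

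A *piece* has a weight, a set of points and an *anchor*. There are two kinds.

- A *limb* consists of $T_y$, for a non-root vertex $y$, and the segment from $y$ to a position $p$ on the closed edge above $y$. Its points are the vertices of $T_y$, and its anchor is $p$.
- A *stump* is $T_p$, for a non-root vertex $p$, with one branch at $p$ deleted. Its points are the remaining vertices, including $p$, and its anchor is $p$.

Deleting a piece from $T$ creates at most one auxiliary vertex, of degree at most two. So a piece with point set $X$ and weight $x$ satisfies $|M(X)|\le x$ and $|M(S\setminus X)|\le|T|-x$.

Now take two pieces lying in branches with disjoint point sets. Let them have point sets $X,X'$, weights $x,x'$ and anchors $p,p'$. Joining the anchors gives
$$|M(X\cup X')|\le x+x'+|pp'|,\qquad |M(S\setminus(X\cup X'))|\le|T|-x-x'. \tag{3}$$

Let $A$ be a branch at $v$, and let $0<t\le a$. Walk down $A$ to a leaf, always entering a heaviest branch, with ties broken in a fixed way. Among the limbs defined by the edges of this walk, let $A(t)$ be the lightest one of weight at least $t$. Limb weights vary continuously along an edge, and drop from $f(p)$ to $h(p)$ at a vertex $p$. So if $A(t)$ has weight $t+e$ and anchor $p$, then:

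- **(L1)** If $e>0$, then $p$ is a point of $A$, $A(t)=T_p$ and $h(p)<t$. In particular $g(p)>e$.
- **(L2)** $|vp|\le a-t-e$, because the path from $v$ to $p$ lies in $A$ and outside the limb.

The next lemma bounds the cost of connecting branches without their common vertex.

**Lemma 3.** *Let $X$ be the set of points of $m$ branches at $v$, of total weight $W$ and smallest weight $w$. Then $|M(S\setminus X)|\le|T|-W$, and*
$$|M(X)|\le\begin{cases}W&\text{if } m\le2,\\ \frac2{\sqrt3}W&\text{if } m=3,\\ \frac53(W-w)&\text{if } m\ge4.\end{cases}$$

*Proof.* The first claim and the case $m\le2$ are immediate. For $m=3$, apply Lemma 2 to $v$ and the top points of the branches.

Let $m\ge4$ and put $v$ at the origin. Write the top point of branch $i$ as $y_i=r_i\xi_i$, where $|\xi_i|=1$. The squared distances between four unit vectors sum to at most 16, so two of the vectors are within distance $\sqrt{8/3}<5/3$. For such a pair, with $r_i\ge r_j$,
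$$|y_iy_j|\le r_i-r_j+\tfrac53r_j\le\tfrac53r_i .$$
While more than four of the branches are attached to $v$, choose such a pair among them and replace $vy_i$ by $y_jy_i$. Each reattached branch costs at most $5/3$ times its original weight.

Number the four remaining branches so that $r_4$ is smallest, and let $W_4$ be their original total weight. Consider the six paths $y_iy_4y_jy_l$ with $\{i,j,l\}=\{1,2,3\}$. Each of $y_1,y_2,y_3$ has average degree $4/3$ in these paths. Comparing each $y_i$ with $r_4\xi_i$, we see that the average length of the paths is at most
$$\tfrac43(r_1+r_2+r_3-3r_4)+r_4L,\qquad\text{where}\quad L=\tfrac13\sum_{i<j\le3}|\xi_i-\xi_j|+\tfrac23\sum_{i\le3}|\xi_i-\xi_4| .$$
With $r=|\xi_1+\xi_2+\xi_3|$, the Cauchy–Schwarz inequality gives
$$L^2\le3\big(\tfrac13(9-r^2)+\tfrac23(6+2r)\big)=25-(r-2)^2\le25 .$$
So one of the paths has length at most $\frac43(r_1+r_2+r_3)+r_4$. Use it in place of the four edges at $v$. The four branches then cost at most
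$$W_4+\tfrac13(r_1+r_2+r_3)\le W_4+\tfrac13(W_4-w)\le\tfrac53(W_4-w),$$
since $W_4\ge4w$. Adding the reattached branches completes the proof. □

When $g(p)$ is large, weight can be moved cheaply from one branch to another.

**Lemma 4.** *Let $A,B$ be distinct branches at $v$, let $p$ be a point of $A$, and let $0<\tau\le f(p)$. There is a set $X\subseteq S$ with*
$$|M(S\setminus X)|\le|T|-b-\tau\qquad\text{and}\qquad|M(X)|\le a+b-g(p)+2\tau .$$
*If $h(p)\ge\tau$, the term $2\tau$ can be omitted.*

*Proof.* Take branches at $p$ in order of decreasing weight until their total $W$ reaches $\tau$. Then $W<\tau+h(p)$, and $W=h(p)$ if $h(p)\ge\tau$. Let $X$ consist of their points and the points of $B$. The first inequality is clear.

Replace the top edges of the chosen branches by a path from $p$ through their top points, visiting the heaviest branch last. These branches now cost at most $2W-h(p)$. Adding $B$ and the segment $vp$, whose length is at most $a-f(p)$, gives
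$$|M(X)|\le b+a-f(p)+2W-h(p).$$
Both bounds follow. □

### 3.2 Two parts

Let $|T|=3$. The algorithm stops at the first step that produces an output. The proof below shows that each step is well defined.

**step 1:** Root $T$ at a centre $v$, with branch weights $w_1\ge w_2\ge\cdots$. Test whether $w_1$, or some sum $w_2+\dots+w_j$, lies in $[2\nu,\kappa]$. If so, take the lighter of this family of branches and its complement. Reduce it to an inclusion-minimal family of weight at least $2\nu$, and output its points as one part.

**step 2:** For each of the three heaviest branches $Z$, let $Z(\nu)$ have weight $\nu+e_Z$ and anchor $p_Z$. If $e_Z>0$ and $g(p_Z)>\nu$ for some $Z$, let $B$ be the heavier of the other two. Output the partition given by Lemma 4 for $Z$, $B$, $p_Z$ and $\tau=2\nu-b$.

**step 3:** For each of the three, define a piece $Z^-$ anchored at $p_Z$. If $e_Z=0$, it is $Z(\nu)$. Otherwise split $T_{p_Z}$ into its heaviest branch and a stump, and take the heavier of the two. Write the weight of $Z^-$ as $\nu-u_Z$.

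**step 4:** Name the three branches $A,B,C$ so that $e_A$ is largest and $c\ge b$. Let $u=\max\{u_A,u_B\}$. Consider the pieces
$$A(\nu),\quad A^-,\quad B(\nu),\quad B^-,\quad C(\nu),\quad C(\nu+u).$$
For each pair from different branches, try the union of their points as one part. Output the best partition.

**Theorem 1.** *Every finite $S\subset\mathbb R^d$ satisfies $opt_2(S)\le\frac{21+2\sqrt3}{39}|M(S)|$. For every $d\ge2$ the constant is best possible.*

*Proof.* Sharpness follows from Lemma 1. We show that both parts output by the algorithm weigh at most $\kappa=3-2\nu$.

Suppose the algorithm stops in step 1. The final family has weight $W\in[2\nu,3/2]$, and its smallest weight $w$ satisfies $W-w<2\nu$ by minimality. By Lemma 3 its points have a spanning tree of weight at most $\max\{3/2,\sqrt3,10\nu/3\}<1.87$. The other part weighs at most $3-2\nu$.

Suppose it does not stop there. Since $w_1\le3/2$, we have $w_1<2\nu$, and therefore $w_2+w_3+\cdots>\kappa$. Some term, necessarily larger than $D$, carries the partial sums of $w_2,w_3,\dots$ from below $2\nu$ to above $\kappa$. It is not the first term. Since $2D>2\nu$, at most one term precedes it. Thus $w_2+w_3>\kappa$. It follows that each of the three heaviest branches has weight in $(D,2\nu)$, and that the heavier of any two of them weighs more than $\kappa/2$.

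If the algorithm stops in step 2, then $0<\tau<2\nu-\kappa/2<\nu<f(p_Z)$, so Lemma 4 applies. One part weighs at most $3-b-\tau=\kappa$. The other weighs at most
$$2\nu+b-\nu+2(2\nu-b)<5\nu-\kappa/2<1.86 .$$

Now suppose it reaches step 3. If $e_Z>0$, then $h(p_Z)$ and $g(p_Z)$ are both at most $\nu$, and their sum exceeds $\nu$. Hence $0\le u_Z\le\nu/2$ in all cases. In particular $\nu+u\le3\nu/2<\kappa/2<c$, so $C(\nu+u)$ exists. Let it have weight $\nu+u+x$ and anchor $p'$.

Call the total weight of two pieces minus $2\nu$ their *surplus*. By (3), it suffices to find a pair with surplus $\sigma\ge0$ whose anchors are within distance $D-\sigma$. We will exhibit a triangle of anchors, a pair of pieces for each side, and a number $\delta\ge0$ such that:

- **(i)** the distances from $v$ to the three anchors sum to at most $3-3\nu-\delta$;
- **(ii)** the three surpluses are nonnegative, and any two of them sum to at most $\delta$.

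By (i), (2) and Lemma 2, the two shortest sides then have total length at most $2D-\frac2{\sqrt3}\delta\le2D-\delta$. By (ii), one of them has length at most $D$ minus its surplus, as required.

*Case 1: $x\le e_A$.* Take the anchors $p_A,p_B,p'$ and $\delta=e_A+e_B+u+x$. Property (i) follows from (L2) and $a+b+c\le3$. Use the pairs
$$\{A(\nu),B(\nu)\},\qquad\{A^-,C(\nu+u)\},\qquad\{B^-,C(\nu+u)\}.$$
Their surpluses are $e_A+e_B$, $u-u_A+x$ and $u-u_B+x$, all nonnegative. The first plus either of the others is at most $\delta$. Since $u$ equals $u_A$ or $u_B$, the last two sum to at most $u+2x\le\delta$.

*Case 2: $x>e_A$.* By (L1), $C(\nu+u)=T_{p'}$ and $g(p')>x>e_A$. Since $e_C\le e_A<x$, the limb $C(\nu)$ is lighter than $T_{p'}$, so it lies in the heaviest branch at $p'$. The other branches at $p'$ weigh $g(p')$ in total. They share no edge with $C(\nu)$ or with the path from $v$ to $p_C$. Therefore
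$$|vp_C|\le c-\nu-e_C-e_A .$$
So (i) holds for the anchors $p_A,p_B,p_C$ with $\delta=2e_A+e_B+e_C$. The three pairs among $A(\nu),B(\nu),C(\nu)$ have surpluses $e_A+e_B$, $e_A+e_C$ and $e_B+e_C$. They satisfy (ii) because $e_A$ is largest. □

### 3.3 Three or more parts

Call $X\subseteq S$ *removable* if $|M(X)|\le\kappa$ and $|M(S\setminus X)|\le|T|-1$. Using such a set as one part reduces $k$ by one.

**Lemma 5.** *Suppose that the branches at a vertex $q$, possibly the root, each weigh at most 2 and together weigh more than 3. Then $S$ has a removable subset.*

*Proof.* Suppose that no set is removable. Then no limb has weight in $[1,\kappa]$. In particular, every branch is either *light* (weight below 1) or *heavy* (weight above $\kappa$). A *fork* is a pair of light branches at one vertex, called its *legs*, of total weight more than $\kappa$. Each leg has weight in $(1-\lambda,1)$, that is, within $\lambda/2$ of $\kappa/2$.

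*There are two forks.* Any family of light branches at one vertex with total weight at least 1 contains a fork. To see this, take a minimal subfamily of weight $W\ge1$. It has at least two members, and its smallest weight $w$ satisfies $W-w<1$. If it has three members, then $W<3/2$. So by Lemma 3 its points are removable, unless it has exactly two members and $W>\kappa$.

Every heavy branch $H$ also contains a fork. Indeed, $H(1)$ cannot weigh exactly 1, so by (L1) it equals $T_p$ for a vertex $p$ with $f(p)>1$ and only light branches.

If $q$ has two heavy branches, take a fork in each. If it has exactly one, its light branches weigh more than 1 in total, and supply the second fork. If it has none, a first fork at $q$ leaves light branches of total weight more than 1, which supply a second.

In each case we obtain forks $(A,B)$ at $v$ and $(A',B')$ at $v'$ whose four legs have disjoint point sets. Moreover $|qv|+a+b\le2$, and likewise for the second fork. With $\sigma=a+b-\kappa>0$ and $\sigma'=a'+b'-\kappa>0$, this gives
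$$s:=|vv'|\le2\lambda-\sigma-\sigma'. \tag{4}$$

*Each leg has a limb of weight close to $1/2$.* We claim that $A(1/2)$ weighs at most $1/2+\lambda$. Otherwise, by (L1), it equals $T_p$ with $f(p)>1/2+\lambda$ and $g(p)>\lambda$. Apply Lemma 4 with $\tau=1-b<\lambda$.

- If $h(p)\ge\tau$, then $|M(X)|<2-\lambda=\kappa$.
- If $h(p)<\tau$, then $g(p)>1/2$, and $|M(X)|<3/2+2\lambda<\kappa$.

Either way $X$ is removable, which proves the claim. The same argument applies to the other legs.

We thus have limbs in $A,B,A',B'$ with weights $x_1,\dots,x_4\in[1/2,1/2+\lambda]$ and anchors $p_1,\dots,p_4$. No two of them form a removable set, so (3) gives $|p_ip_j|>\kappa-x_i-x_j$ for $i\ne j$.

*The four anchors cannot be this far apart.* Move each $p_i$ straight towards the vertex of its fork by the distance $1/2+\lambda-x_i$, stopping if it arrives there. Call the result $z_i$, and put
$$\rho=\kappa/2-1/2-\lambda=0.3227\ldots.$$
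Then $|z_iz_j|>2\rho$ for $i\ne j$. By (L2), $|vz_1|\le\rho+(a-\kappa/2)$, and similarly for the other three points.

Let $o$ be the midpoint of $z_1z_2$, and set $y=|vo|$, $\ell=|z_1z_2|/2$ and $t=\sqrt{\rho\sigma+\lambda^2/4}$. The parallelogram law gives
$$y^2+\ell^2=\tfrac12\big(|vz_1|^2+|vz_2|^2\big)\le\rho^2+t^2 .$$
Since $\ell>\rho$, we have $y\le t$. Define $o',y',\ell',t'$ in the same way for the second fork.

The mean of the four squared distances between $\{z_1,z_2\}$ and $\{z_3,z_4\}$ equals $|oo'|^2+\ell^2+\ell'^2$. Hence
$$4\rho^2<(s+y+y')^2-y^2-y'^2+t^2+t'^2+2\rho^2\le(s+t+t')^2+2\rho^2 .$$
The last step holds because $(s+y+y')^2-y^2-y'^2$ is nondecreasing in $y$ and $y'$.

Finally, $t\le t^2/\rho+\rho/4=\sigma+\lambda^2/(4\rho)+\rho/4$, and similarly for $t'$. Together with (4) we obtain the contradiction
$$0.45<\sqrt2\,\rho<s+t+t'\le2\lambda+\frac{\lambda^2}{2\rho}+\frac\rho2<0.42 .\qquad\square$$

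For $k\ge3$ and $|T|=k+1$, the algorithm is as follows.

**step 1:** If $k=3$, root $T$ at a centre $q$ and go to step 4. Otherwise root $T$ at any vertex.

**step 2:** If some limb has weight in $[2,3]$, split its points into two parts by Theorem 1. Split the remaining points recursively into $k-2$ parts, and stop.

**step 3:** Let $q$ be a lowest vertex with $f(q)\ge2$.

**step 4:** Find a removable set by Lemma 5 and make it one part. Split the remaining points recursively into $k-1$ parts.

**Theorem 2.** *For every $k\ge2$, every set $S$ of $n$ points in $\mathbb R^d$ can be partitioned into $k$ subsets whose minimum spanning trees each weigh at most $\frac\kappa{k+1}|M(S)|$. The partition can be found in $O(kdn^2)$ time, and in $O(kn\log n)$ time in the plane.*

*Proof.* We use induction on $k$, with Theorem 1 as the base. Sets with at most one point are trivial, so scale to $|T|=k+1$.

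In step 2 we have $k-2\ge2$. The limb weighs at most 3, and the rest weighs at most $(k-2)+1$. So all parts weigh at most $\kappa$.

In step 4 we must check the hypothesis of Lemma 5. For $k=3$ it holds because $q$ is a centre of a tree of weight 4. For $k\ge4$, no limb has weight in $[2,3]$. As $T_q$ is a limb or all of $T$, we get $f(q)>3$. Every child $y$ of $q$ has $f(y)<2$, so a branch at $q$ of weight at least 2 would contain a limb of weight exactly 2. Hence there is no such branch, and Lemma 5 applies. The remaining points have a spanning tree of weight at most $(k-1)+1$, and induction completes the bound.

For the running time, note that the proof of Lemma 5 is constructive. It finds a removable set among these candidates:

- a limb of weight in $[1,\kappa]$;
- the two minimal families examined when looking for forks;
- four sets given by Lemma 4;
- six pairs of limbs.

A minimal family is obtained by taking branches in order of decreasing weight. Thus each of the $O(k)$ calls, including those for two parts, needs a constant number of sorts, tree traversals and minimum spanning tree computations. Each of these takes $O(dn^2)$ time, and $O(n\log n)$ time in the plane. □

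### 3.4 The approximation algorithm

We now insert Theorem 2 into the enumeration scheme of [1]. Assume $n>k$, and let $F$ be the weight of $M(S)$ without its $k-1$ longest edges.

**step 1:** Delete from $M(S)$ all edges longer than $w=\varepsilon F/(2k)$.

**step 2:** Enumerate all groupings of the resulting components, and all ways of assigning positive integers with sum at most $k$ to the groups.

**step 3:** Split each group that is assigned $m\ge2$ into $m$ parts by Theorem 2, and leave the other groups whole. Output the best partition found.

**Theorem 3.** *For fixed $k\ge2$ and $\varepsilon>0$, this algorithm approximates Euclidean $k$-BPMST within a factor $\frac{\kappa k}{k+1}+\varepsilon$. It takes $O(dn^2)$ time in $\mathbb R^d$, and $O(n\log n)$ time in the plane.*

*Proof.* Step 1 creates at most $k+2k/\varepsilon$ components, which gives the running time.

Every spanning forest with at most $k$ components weighs at least $F$. So $opt_k\ge F/k$ and $w\le\frac\varepsilon2\,opt_k$.

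In an optimal partition, merge parts whenever an undeleted edge joins them. The resulting groups are unions of components. So step 2 considers them, each assigned its number $m$ of optimal parts. A group with $m=1$ weighs at most $opt_k$. A group with $m\ge2$ has a spanning tree of weight at most $m\cdot opt_k+(m-1)w$. By Theorem 2, its parts weigh at most
$$\frac{\kappa m}{m+1}\Big(1+\frac\varepsilon2\Big)opt_k\le\Big(\frac{\kappa k}{k+1}+\varepsilon\Big)opt_k .\qquad\square$$

The factor is below $1.255+\varepsilon$ for $k=2$, and below $1.412+\varepsilon$ for $k=3$.

## 4 Conclusion

Every finite Euclidean point set can be split in two so that each minimum spanning tree has at most $(21+2\sqrt3)/39$ of the original weight. Three densely sampled segments meeting at $120^\circ$ show that this is exact. The same example determines the best constant $\kappa$ for which $opt_k(S)\le\frac\kappa{k+1}|M(S)|$ holds simultaneously for all $k\ge2$.

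We do not claim that the bound is tight for any individual $k\ge3$. The vertices and centre of a regular simplex in $\mathbb R^k$ show that the dimension-free constant for a given $k$ is at least $\sqrt{2(k+1)/k}$. Its exact value for $k\ge3$ remains open.
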